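# Sharp bounds on the dependence of hybrid consensus on the jump times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns $N$ scalar agents that communicate over one digraph while flowing and over another at time-driven jumps. We determine how much their consensus can depend on the jump times when the dwell times lie in $[\tau,(1+\delta)\tau]$, with $\delta\le1$. We assume that the gain times the largest jump degree is at most $1/2$, and that $\tau$ times the largest flow degree is at most $2$. For large $N$ and initial states in $[-1,1]$, the worst-case spread of the consensus values has order $\min\{1,N\delta\}$ for equally spaced jumps and order $\min\{1,N^{3/2}\delta\}$ for aperiodic jumps. The upper bounds hold for all weighted digraphs, without connectivity or convergence-rate assumptions, and the aperiodic one holds uniformly in time. The lower bounds are attained by unweighted digraphs of bounded degree, for $\tau=\log2$ and small gains.

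*Keywords:* Multi-agent systems; Hybrid systems; Consensus; Aperiodic jumps; Markov chains.

## 1. Introduction

In many networks, a continuous exchange of information coexists with updates made at isolated instants over a second set of links. Such networks are naturally described as hybrid systems (Goebel et al., 2012). Whether their agents agree can be studied through products of stochastic matrices (Jadbabaie et al., 2003; Zheng et al., 2018). The value on which they agree is more delicate, because the update instants are seldom known exactly.

Cristofaro and Mattioni (2021) study this value for integrators with a flow Laplacian $L_{\rm f}$, a jump Laplacian $L_{\rm j}$ and a gain $\alpha$. Their Corollary 1 expresses it through $L_{\rm f}+\alpha L_{\rm j}$, and the subsequent remark states that it is independent of the jump times. Exact independence already fails for two agents (Example 1 below). We ask how closely the consensus can be predicted when only a window for the dwell times is known.

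The closest results come from the perturbation theory of Markov chains. O'Cinneide (1993) showed that a fixed entrywise relative perturbation is amplified in the invariant distribution by a factor of order at most $N$. Refinements are given by Thiede et al. (2015) and Owen and Horowitz (2023). These results do not cover perturbations that change at every step. Bounds that are uniform in time, such as those of Mitrophanov (2005), grow with the mixing time, which on digraphs can be exponential in $N$. Barkai and Morărescu (2026) study how time-invariant network perturbations distort agreement trajectories.

Let the dwell times lie in $[\tau,(1+\delta)\tau]$. Under the restrictions on gain, degrees and window in Assumption 1 below, the contribution has two parts.

- For arbitrary digraphs, the jump times change the state at any jump by at most $CN^{3/2}\delta$, relative to the size of the initial state. For equally spaced jumps, the limit changes by at most $CN\delta$.
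- For large $N$, both orders are attained by the consensus values of unweighted networks of bounded degree, with $\tau=\log 2$ and a sufficiently small gain.

Hence no prediction that ignores the jump times can improve on these errors in the worst case. Moreover, all periodic schedules in a window may give nearly the same consensus while an aperiodic schedule in that window gives a very different one. The periodic upper bound is a hybrid counterpart of O'Cinneide's theorem. The main results are the aperiodic bound and the networks attaining it.

Section 2 collects facts on Laplacians and random walks. Sections 3 and 4 give the model and the problem. Section 5 contains the results and their proofs, Section 6 two examples, and Section 7 the conclusions.

*Notations.* $\|\cdot\|$ is the maximum norm and the induced matrix norm, and $\|\cdot\|_1$ is the sum norm of a row vector. Inequalities and absolute values of vectors and matrices are entrywise. $\mathbf 1$ is the vector of ones and $\mathbf e_i$ the $i$th unit vector. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_\gamma$ may also depend on $\gamma$.

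## 2. Review on Laplacians and random walks

### 2.1. Digraph Laplacians

A weighted digraph has an adjacency matrix $A=(a_{ij})\ge0$ with zero diagonal. We write $i\to j$ when $a_{ij}>0$, that is, when agent $i$ receives the state of agent $j$. The Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$, and $d=\max_iL_{ii}$ is the largest degree. For $t\ge0$ the matrix $e^{-tL}$ is stochastic. Since $dI-L\ge A$,
$$e^{-tL}\ge e^{-td}(I+tA).\tag{1}$$
The limit
$$\Pi(L)=\lim_{t\to\infty}e^{-tL}=\lim_{\nu\downarrow0}\nu(\nu I+L)^{-1}$$
exists, and the first convergence is exponential. If $P$ is stochastic with positive diagonal, then $P^k\to\Pi(I-P)$.

For a square matrix $S$ and a vector $v$, define the vector $\Gamma_S(v)$ by
$$\Gamma_S(v)_i=\sum_{j\ne i}|S_{ij}|\,|v_j-v_i|.$$
It is subadditive in $v$, and $|Lv|\le\Gamma_L(v)$.

### 2.2. The associated random walk

Let $X$ be the Markov chain with generator $-L$. If $u(s)=e^{-sL}f$, then $u_{X_s}(t-s)$ is a martingale for $0\le s\le t$. For $\nu>0$ put
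$$g_i(\nu)=[(\nu I+L)^{-1}]_{ii}=\int_0^\infty e^{-\nu s}[e^{-sL}]_{ii}\,ds.$$
If $T_i$ is the hitting time of $i$, the strong Markov property gives
$$[(\nu I+L)^{-1}]_{ji}=\mathbb E_j[e^{-\nu T_i}]\,g_i(\nu)\le g_i(\nu).\tag{2}$$

## 3. Hybrid multi-agent systems

Consider $N$ agents with flow and jump Laplacians $L_{\rm f},L_{\rm j}$, whose largest degrees are $d_{\rm f},d_{\rm j}$. Given $0=t_0<t_1<\cdots$, the network evolves as
$$\dot x=-L_{\rm f}x\quad\text{between jumps},\qquad x^+=(I-\alpha L_{\rm j})x\quad\text{at }t_1,t_2,\dots\tag{3}$$
The dwell times $\tau_k=t_k-t_{k-1}$ form the *schedule*, which is called *periodic* when they are all equal. The state $x_k$ after the $k$th jump satisfies
$$x_k=H(\tau_k)x_{k-1},\qquad H(\theta)=(I-\alpha L_{\rm j})e^{-\theta L_{\rm f}}.$$

**Assumption 1.** The parameters satisfy $\alpha,\tau>0$, $\alpha d_{\rm j}\le1/2$, $\tau d_{\rm f}\le2$ and $0<\delta\le1$. The schedule is *admissible*, meaning that $\tau_k\in[\tau,(1+\delta)\tau]$ for all $k$.

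The matrices $H(\tau_k)$ are then stochastic. If the union of the two digraphs is strongly connected, (1) shows that they all dominate one primitive nonnegative matrix. In that case $x_k\to x^{ss}\mathbf 1$ for a *consensus value* $x^{ss}$.

## 4. The jump-time sensitivity problem

Let $\mathcal S_{\rm ap}(N,\delta)$ be the supremum of the difference between the consensus values of two admissible schedules. The supremum is taken over all networks with at most $N$ agents and strongly connected union graph that satisfy Assumption 1, and over $\|x_0\|\le1$. Define $\mathcal S_{\rm per}(N,\delta)$ in the same way with periodic schedules only. The problem is to find the orders of these two quantities.

The hybrid structure enters the upper bounds through the following estimates.

**Proposition 1.** *Let Assumption 1 hold, and put $\gamma=e^{-4}/2$ and $\Gamma=\tau\Gamma_{L_{\rm f}}$. For $\theta\in[\tau,(1+\delta)\tau]$ and every $v$,*
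$$H(\theta)_{ii}\ge\gamma,\qquad \Gamma(v)\le\gamma^{-1}\Gamma_{H(\theta)}(v),\qquad\|\Gamma(v)\|\le4\|v\|,\tag{4}$$
$$|(H(\theta)-H(\tau))v|\le e^2\delta\,H(\theta)\Gamma(v).\tag{5}$$
*Moreover, $H(s)\le e^2H(\theta)$ for $\theta-\tau\le s\le\theta$.*

*Proof.* We have $I-\alpha L_{\rm j}\ge I/2$ and $\theta d_{\rm f}\le4$. By (1), $H(\theta)\ge\gamma(I+\tau A_{\rm f})$, where $A_{\rm f}$ is the flow adjacency matrix. Together with $\tau d_{\rm f}\le2$, this gives (4). Next, $H(\theta)=H(s)e^{-(\theta-s)L_{\rm f}}\ge e^{-2}H(s)$. Finally, (5) follows from
$$(H(\theta)-H(\tau))v=-\int_\tau^\theta H(s)L_{\rm f}v\,ds.\qquad\square$$

## 5. Main result

### 5.1. Periodic jumps

We begin with a comparison of limits, based on a discrete form of Kato's inequality.

**Proposition 2.** *Let $G,G'$ be Laplacians of order $N$. Suppose that $|(G-G')v|\le\Phi\,\Gamma_{G'}(v)$ for all $v$, where $\Phi\ge0$ commutes with $G'$ and $\|\Phi\|\le\epsilon$. Then $\|\Pi(G)-\Pi(G')\|\le12N\epsilon$.*

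*Proof.* We may assume $N\epsilon\le1/2$. Fix $\|f\|\le1$ and $\nu>0$. Set $w=\nu(\nu I+G)^{-1}f$, $R=(\nu I+G')^{-1}$ and $W=\|R\,\Gamma_{G'}(w)\|$. Since $Gw=\nu(f-w)$,
$$|G'w|\le2\nu\mathbf 1+\Phi\Gamma_{G'}(w).$$
For a node $i$, let $y=|w-w_i\mathbf 1|$. Convexity of the absolute value gives $-(G'y)_j\ge-|(G'w)_j|$ for $j\ne i$, while $-(G'y)_i=\Gamma_{G'}(w)_i$. Thus
$$\Gamma_{G'}(w)_i\,\mathbf e_i\le-G'y+|G'w|.$$
Multiply by $R\ge0$ and sum over $i$. As $\|RG'\|\le2$ and $\|y\|\le2$, we obtain $W\le N(6+\epsilon W)$, so $W\le12N$. Therefore
$$\|\nu Rf-w\|=\|R(G-G')w\|\le\epsilon W\le12N\epsilon.$$
Let $\nu\downarrow0$. $\square$

**Theorem 1.** *Consider system (3) under Assumption 1, with arbitrary weighted digraphs. Put $h=\tau d_{\rm f}+\alpha d_{\rm j}$. For $\theta\in[\tau,(1+\delta)\tau]$,*
$$\big\|\lim_kH(\theta)^k-\lim_kH(\tau)^k\big\|\le CN\delta,$$
$$\big\|\lim_kH(\tau)^k-\Pi(\tau L_{\rm f}+\alpha L_{\rm j})\big\|\le CNh.$$

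*Proof.* For the first bound, apply Proposition 2 with $G=I-H(\tau)$, $G'=I-H(\theta)$ and $\Phi=e^2\delta\gamma^{-1}H(\theta)$.

For the second, take $G=\tau L_{\rm f}+\alpha L_{\rm j}$ and $G'=I-H(\tau)$. Then
$$G-G'=\int_0^\tau(I-H(s))\,ds\;L_{\rm f}.$$
For $0\le s\le\tau$ we have $H(s)_{ii}\ge1-h$ and $H(s)\le e^2H(\tau)$. Hence
$$|I-H(s)|\le\Psi:=hI+e^2\big(H(\tau)-(1-h)I\big).$$
The matrix $\Psi$ is nonnegative, commutes with $G'$ and has row sums $(1+e^2)h$. By (4), Proposition 2 applies with $\Phi=\Psi/\gamma$. $\square$

### 5.2. Aperiodic jumps

Three technical results are needed. The first bounds the distance travelled by a time-invariant network over all its time scales. These scales are counted by the trace of the resolvent, a quantity also used in the theory of random spanning forests (Avena and Gaudillière, 2018).

**Proposition 3.** *Every Laplacian $L$ of order $N$ satisfies*
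$$\int_0^\infty\|Le^{-tL}\|\,dt\le CN.\tag{6}$$
*Every stochastic matrix $P$ of order $N$ with diagonal entries at least $\gamma\in(0,1)$ satisfies*
$$\sum_{k\ge0}\|P^{k+1}-P^k\|\le C_\gamma N.\tag{7}$$

*Proof.* The function $a(t)=\|Le^{-tL}\|$ is nonincreasing and integrable, and $\|L^2e^{-tL}\|\le a(t/2)^2$. Call $t$ *regular* if $a(t/4)\le8a(t)$. The other times contribute at most $\frac18\int a(t/4)\,dt=\frac12\int a$ to the integral. It therefore suffices to integrate over regular times.

*Step 1: regular times with $ta(t)\le2^{30}$.* Let $R_\nu=\nu(\nu I+L)^{-1}$ and $r(\nu)=\operatorname{tr}R_\nu\in[0,N]$. Then
$$\partial_\nu R_\nu=L(\nu I+L)^{-2}=(R_\nu-R_\nu^2)/\nu.$$
The matrix $R_\nu$ is stochastic, and by (2) each of its columns is largest on the diagonal. So $(R_\nu^2)_{ii}\le(R_\nu)_{ii}$, and each $(R_\nu)_{ii}$ is nondecreasing in $\nu$.

The factor $\mathbb E_j[e^{-\nu T_i}]$ in (2) is nonincreasing and at most one. Hence $\partial_\nu(R_\nu)_{ji}\le\partial_\nu(R_\nu)_{ii}$. The rows of $\partial_\nu R_\nu$ sum to zero, so $\|\partial_\nu R_\nu\|\le2r'(\nu)$.

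Write $Le^{-tL}=\big((\nu I+L)e^{-tL/2}\big)^2\partial_\nu R_\nu$ with $\nu=1/t$. This gives
$$a(t)\le2\big(1+ta(t/2)\big)^2\,t^{-2}r'(1/t).$$
Since $\int t^{-2}r'(1/t)\,dt\le N$, the times under consideration contribute at most $CN$.

*Step 2: a bound at the remaining regular times.* Let $t$ be regular, write $a=a(t)$, and suppose that $ta>2^{30}$. We claim that
$$r(\nu)-r(\nu/4)\ge c\,ta\qquad\text{for }2^{-18}ta^2<\nu\le2^{-17}ta^2.\tag{8}$$

Choose $\|f\|=1$ and a node $o$ such that $u(s)=e^{-sL}f$ has $\dot u_o(t)=a$. For $s\ge t/2$ we have $\|\dot u(s)\|\le8a$ and $\|\ddot u(s)\|\le64a^2$. Start $X$ at $o$ and put $M_s=u_{X_s}(t-s)$. Let $\sigma$ be independent of $X$ and uniform on $[0,t/4]$. Since $\mathbb E\,\dot u_{X_\sigma}(t-\sigma)=a$, the event
$$F=\{\dot u_{X_\sigma}(t-\sigma)\ge a/2\}$$
has probability at least $1/16$.

Set $\Delta=1/(256a)$ and $b=1/(4\nu)<\Delta$. On $F$, the derivative of the coordinate $u_{X_\sigma}$ stays at least $a/4$ throughout $[t-\sigma-\Delta,t-\sigma]$. Thus, on $F$, a return $X_{\sigma+s}=X_\sigma$ with $s\le\Delta$ forces
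$$|M_{\sigma+s}-M_\sigma|\ge as/4.$$

On the other hand, $\mathbb EM_s^2$ is nondecreasing and lies in $[0,1]$. Averaging over $\sigma$ gives $\mathbb E(M_{\sigma+s}-M_\sigma)^2\le4s/t$ for $s\le t/2$. Apply Doob's inequality on the intervals $[2^jb,2^{j+1}b]$ with $2^jb\le\Delta$. The probability that $F$ occurs together with a return at some $s\in[b,\Delta]$ is then at most
$$\sum_{j\ge0}\frac{4\cdot2^{j+1}b/t}{(2^jab/4)^2}=\frac{256}{ta^2b}\le2^{-7}.$$
Let $S$ be the set of nodes $i$ from which the walk visits $i$ during $[b,\Delta]$ with probability at most $1/4$. The Markov property yields
$$\mathbb P(X_\sigma\in S)\ge\tfrac1{16}-4\cdot2^{-7}=\tfrac1{32}.\tag{9}$$

Put $\mu=3/\Delta=768a$, so that $\mu\le\nu/4$. For $i\in S$, split the integral defining $g_i(\mu)$ at time $b$, and restart the walk at its first subsequent visit to $i$. This gives
$$g_i(\mu)\le e^{1/4}g_i(\nu)+(\tfrac14+e^{-3})g_i(\mu),$$
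and hence $g_i(\mu)\le2g_i(\nu)$. Since also $g_i(\nu/4)\le g_i(\mu)$,
$$(R_\nu)_{ii}-(R_{\nu/4})_{ii}\ge\nu g_i(\mu)/4\qquad(i\in S).\tag{10}$$

Finally, the row vector $z=\int_0^{t/4}\mathbf e_o^\top e^{-sL}ds$ satisfies $z(\mu I+L)\le\mu z+\mathbf e_o^\top$. By (2), $z_i\le(1+\mu t/4)g_i(\mu)$, so
$$\mathbb P(X_\sigma=i)=4z_i/t\le2\mu g_i(\mu).$$
Combining this with (9), (10) and the monotonicity of the other diagonal entries gives $r(\nu)-r(\nu/4)\ge\nu/(256\mu)$. This proves (8).

*Step 3: summation.* For $j\in\mathbb Z$, let $\mathcal T_j$ consist of the times in Step 2 for which
$$2^j\le2^{-17}ta(t)^2<2^{j+1}.$$
Put $\kappa_j=r(2^j)-r(2^{j-2})$, so that $\sum_j\kappa_j\le2N$. On $\mathcal T_j$, (8) gives $\sqrt{2^jt}\le ta(t)\le C\kappa_j$. Hence $t\le C\kappa_j^22^{-j}$ there. Also $a(t)\le C\sqrt{2^j/t}$ there. Thus $\int_{\mathcal T_j}a\le C\kappa_j$, which proves (6).

*Step 4: discrete time.* We use the Fourier argument familiar from difference schemes (Thomée, 1965). Write $P=\gamma I+(1-\gamma)Q$ with $Q$ stochastic, and set
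$$\epsilon=\gamma(1-\gamma)/2,\qquad\psi(z)=(\gamma+(1-\gamma)z)e^{\epsilon(1-z)},\qquad\omega=\psi'(1).$$
For $|\xi|\le\pi$, the function $e^{-\mathrm i\omega\xi}\psi(e^{\mathrm i\xi})$ has modulus at most $e^{-\epsilon(1-\cos\xi)}$. Its derivative has modulus at most $C_\gamma|\xi|$. By Parseval's identity, the Taylor coefficients $c_j$ of $\psi^k$, $k\ge1$, satisfy
$$\sum_jc_j^2\Big(1+\frac{(j-k\omega)^2}{k}\Big)\le C_\gamma k^{-1/2}.$$
The Cauchy–Schwarz inequality gives $\sum_j|c_j|\le C_\gamma$, and so $\|\psi(Q)^k\|\le C_\gamma$. Since $P^k=\psi(Q)^ke^{-\epsilon k(I-Q)}$,
$$\|P^{k+1}-P^k\|\le C_\gamma\|(I-Q)e^{-\epsilon k(I-Q)}\|.$$
Summing over $k$ and using (6) for $L=I-Q$ proves (7). $\square$

The second result is deterministic. It is the source of the square root in the final bound.

**Proposition 4.** *Let $U_0\ge\cdots\ge U_n$ be convex $1$-Lipschitz functions on $[-1,1]$, with $U_0-U_n\le B$. Let $y_1,\dots,y_n\in[-1,1]$ satisfy $\sum_k|y_{k+1}-y_k|\le\ell$. For every integer $q\ge1$,*
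$$\sum_{k=1}^n\big(U_{k-1}(y_k)-U_k(y_k)\big)\le(2q+1)B+\frac{1+\ell}{q}.$$

*Proof.* Let $s$ range over the $2q+1$ multiples of $1/q$ in $[-1,1]$. Define
$$c_k(s)=\min_{|y|\le1}(U_k(y)-sy),\qquad\widetilde U_k(y)=\max_s\,(c_k(s)+sy).$$
For each $s$, the sequence $c_k(s)$ is nonincreasing, with total decrease at most $B$. Therefore
$$\sum_k\big(\widetilde U_{k-1}(y_k)-\widetilde U_k(y_k)\big)\le\sum_s\sum_k(c_{k-1}(s)-c_k(s))\le(2q+1)B.$$

For fixed $k$, choose a minimizer $z_s$ in the definition of $c_k(s)$, with $z_{-1}=-1$ and $z_1=1$. These points are nondecreasing in $s$. The line $c_k(s)+sy$ supports both $U_k$ and $\widetilde U_k$ at $z_s$. On $[z_s,z_{s+1/q}]$, both functions thus have slopes in $[s,s+1/q]$.

It follows that $Z_k=U_k-\widetilde U_k$ is $1/q$-Lipschitz. It is nonnegative and vanishes at $\pm1$, so $Z_k\le1/q$. Summation by parts gives
$$\sum_{k=1}^n(Z_{k-1}(y_k)-Z_k(y_k))=Z_0(y_1)-Z_n(y_n)+\sum_{k=1}^{n-1}(Z_k(y_{k+1})-Z_k(y_k))\le\frac{1+\ell}q.$$
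Adding the two bounds completes the proof. $\square$

The third result combines the first two. Its proof uses a Tanaka-type estimate along each agent's trajectory. Sonin (2008) discusses related crossing estimates for martingales taking finitely many values at each time.

**Proposition 5.** *Let $P,P_1,\dots,P_n$ be stochastic matrices of order $N$ with diagonal entries at least $\gamma\in(0,1)$. Let $\|u_0\|\le1$ and $u_k=P^ku_0$. Given a probability row vector $p_n$, put $p_{k-1}=p_kP_k$ and*
$$E=\sum_{k=1}^np_k|(P_k-P)u_{k-1}|,\qquad V=\sum_{k=1}^np_k\Gamma_{P_k}(u_{k-1}).$$
*If $E\le\epsilon(V+N)$, then*
$$|p_n(P_n\cdots P_1-P^n)u_0|\le C_\gamma N^{3/2}\epsilon.$$

*Proof.* Let $\varepsilon_k$ be the $k$th term of $E$. For $y\in[-1,1]$, define
$$U_k(y)=p_k|u_k-y\mathbf 1|+\sum_{r>k}\varepsilon_r.$$
These functions are convex and $1$-Lipschitz, and $U_0-U_n\le2+E$. Moreover,
$$U_{k-1}(y)-U_k(y)=p_k\Big(P_k|u_{k-1}-y\mathbf 1|-|u_k-y\mathbf 1|+|(P_k-P)u_{k-1}|\Big).$$
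The vector in parentheses is nonnegative by the triangle inequality.

Fix a node $i$ and take $y=u_{k,i}$. The $i$th entry of that vector is at least
$$Y=\big(P_k|u_{k-1}-u_{k,i}\mathbf 1|\big)_i\ge\gamma|u_{k-1,i}-u_{k,i}|.$$
Hence $\Gamma_{P_k}(u_{k-1})_i\le Y+|u_{k-1,i}-u_{k,i}|\le2Y/\gamma$, and so
$$p_{k,i}\Gamma_{P_k}(u_{k-1})_i\le\frac2\gamma\big(U_{k-1}(u_{k,i})-U_k(u_{k,i})\big).$$

By (7), the sequence $y_k=u_{k,i}$ has variation at most $C_\gamma N$. Apply Proposition 4 with $q=\lceil\sqrt N\rceil$ and sum over $i$. This gives $V\le C_\gamma N^{3/2}(1+E)$, and consequently
$$E\le\kappa(1+E),\qquad\kappa=C_\gamma N^{3/2}\epsilon.$$

The quantity to be bounded is $|p_0u_0-p_nu_n|$. It is at most $2$. It is also at most $E$, because $p_{k-1}u_{k-1}-p_ku_k=p_k(P_k-P)u_{k-1}$. If $\kappa\le1/2$, then $E\le2\kappa$. Otherwise $2\le4\kappa$. $\square$

**Theorem 2.** *Consider system (3) under Assumption 1, with arbitrary weighted digraphs. For every admissible schedule and every $n\ge0$,*
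$$\|x_n-H(\tau)^nx_0\|\le CN^{3/2}\delta\,\|x_0\|.$$

*Proof.* Let $\|x_0\|\le1$. In Proposition 5 take $P=H(\tau)$, $P_k=H(\tau_k)$, $u_0=x_0$ and $p_n=\mathbf e_i^\top$. By (5),
$$E\le e^2\delta\sum_{k=0}^{n-1}p_k\Gamma(u_k).$$
The first term of the sum is at most $4$. For $k\ge1$, (4) gives
$$p_k\Gamma(u_k)\le\gamma^{-1}p_k\Gamma_{P_k}(u_{k-1})+4\|u_k-u_{k-1}\|.$$
By (7), $E\le C\delta(V+N)$. Proposition 5 now bounds the $i$th coordinate of the difference, for every $i$. $\square$

**Remark 1.** At equal fractions of a flow interval, the two solutions differ by at most a further $4\delta\|x_0\|$. Theorem 2 therefore also covers the nonconstant hybrid arcs that can occur in multi-consensus.

Theorems 1 and 2 give a quantitative replacement for the formula of Cristofaro and Mattioni, in which the flow Laplacian is weighted by the dwell time.

**Corollary 1.** *Under Assumption 1, with $h=\tau d_{\rm f}+\alpha d_{\rm j}$,*
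$$\limsup_{k\to\infty}\|x_k-\Pi(\tau L_{\rm f}+\alpha L_{\rm j})x_0\|\le C(N^{3/2}\delta+Nh)\|x_0\|.$$

The argument also applies when each weight varies separately.

**Corollary 2.** *Let $L$ have weights $a_{ij}$, and let $L(t)$ have piecewise continuous weights with $|a_{ij}(t)-a_{ij}|\le\delta a_{ij}$, where $\delta\le1/2$. The solutions of $\dot x=-L(t)x$ satisfy*
$$\sup_{t\ge0}\|x(t)-e^{-tL}x(0)\|\le CN^{3/2}\delta\|x(0)\|.$$

*Proof.* Take $P=I-(t/n)L$ and $P_k=I-(t/n)L(kt/n)$. For large $n$, their diagonal entries are at least $1/2$. Since $|(P_k-P)v|\le2\delta\Gamma_{P_k}(v)$, we have $E\le2\delta V$. Apply Proposition 5 and let $n\to\infty$. $\square$

### 5.3. Networks attaining the bounds

The network consists of a selector and a slow ring. The selector turns a relative change $\delta$ of the dwell time into a change of order $N\delta$ in a branching probability. The branch changes the time around the ring by a fraction of order $N^{-1/2}$. The ring retains its phase for about $N$ turns, as suggested by the concentration of the Erlang law (Aldous and Shepp, 1987). A resonant schedule multiplies these three factors.

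We first study the ring alone. Given integers $m,l\ge1$ and $b\in(0,1]$, let $Q_b$ generate the following chain on $\{0,\dots,m+l-1\}$. A state $k\ge1$ moves to $k-1$ at rate one. State $0$ moves to $m+l-1$ at rate $b$ and to $m-1$ at rate $1-b$. Let $\bar p$ be the invariant probability vector of $Q_{1/2}$.

**Proposition 6.** *Let $m$ be sufficiently large, $l=\lfloor\sqrt m\rfloor$ and $0<\beta\le1/2$. There is a function $b(t)\in\{1/2,1/2+\beta\}$, with finitely many switches, such that the solution of*
$$\dot p=pQ_{b(t)},\qquad p(0)=\bar p,$$
*satisfies $\|p(t)-\bar p\|_1\ge c\min\{1,\beta l\}$ at some time $t$.*

*Proof.* Put $K=m+l/2$. On the disc $|\zeta|\le8/K$, the map
$$\zeta\mapsto\frac{2\pi\mathrm i-\log\cosh(l\zeta/2)}{K}$$
takes values within $16/K^2$ of $2\pi\mathrm i/K$. By Brouwer's theorem it has a fixed point $\zeta=2\pi\mathrm i/K+O(K^{-2})$. This point satisfies $e^{m\zeta}+e^{(m+l)\zeta}=2$. Therefore $\phi_k=e^{k\zeta}$ defines an eigenvector of $Q_{1/2}$, with eigenvalue
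$$\lambda=e^{-\zeta}-1=-2\pi\mathrm i/K+O(K^{-2}).$$
For large $m$ we have $\bar p\phi=0$ and $\|\phi\|\le2$. Also, $w=\phi_{m+l-1}-\phi_{m-1}$ satisfies $|w|\ge l/K$.

Let $T=K^2$, and let $\mathcal A$ be the set of $t\in[0,T]$ for which
$$\operatorname{Re}\big(we^{\lambda(T-t)}\big)\ge\tfrac12\big|we^{\lambda(T-t)}\big|.$$
On $[0,T]$ we have $|e^{\lambda(T-t)}|\ge c$, and the argument of this exponential rotates with period $(1+o(1))K$. Thus $\mathcal A$ is a finite union of intervals, at least $K/2$ of which have length at least $K/4$.

Set $b=1/2+\beta$ on $\mathcal A$ and $b=1/2$ elsewhere. Writing $p_0(t)$ for the mass at state $0$, variation of constants gives
$$\operatorname{Re}\,p(T)\phi=\beta\int_{\mathcal A}p_0(t)\operatorname{Re}\big(we^{\lambda(T-t)}\big)dt\ge\frac{c\beta l}{K}\int_{\mathcal A}p_0(t)\,dt.\tag{11}$$

Let $\eta=\max_{t\le T}\|p(t)-\bar p\|_1$. If $\eta\ge1/10$, the proof is complete. Otherwise, consider the vector $\chi_k=k$, for which
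$$\frac d{dt}\,p\chi=-1+(m+b(t)l)p_0(t).$$
The function $p(t)\chi$ has oscillation at most $(m+l)\eta$ on $[0,T]$. On every subinterval of length at least $K/4$, it follows that
$$\int p_0\,dt\ge\frac{K}{4(m+l)}-\eta\ge\frac1{10}.$$
Hence (11) gives $2\eta\ge|(p(T)-\bar p)\phi|\ge c\beta l$. $\square$

We now realize $Q_b$ by unweighted digraphs. Arrows are labelled f or j according to the digraph they belong to. Certain nodes are called *hubs*. A *link* from a hub $v$ to a hub $v'$ has its own auxiliary nodes $y,y'$ and is of one of three types.

| Type | Jump arrows | Flow arrows |
|---|---|---|
| A | $v\to y\to v'$ | $y\to v$ |
| B | $v\to y\to v'$ | $y\to v$ and $y\to y'\to v$ |
| S | $v\to y\to y'\to v'$ | $y\to v$ and $y'\to v$ |

The network $\mathcal N(m,l,n)$ has ring hubs $r_0,\dots,r_{m+l-1}$ and selector hubs $s_i$, $|i|<n$. We also write $s_n=r_{m+l-1}$ and $s_{-n}=r_{m-1}$. Its links are:

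- one S link from $r_i$ to $r_{i-1}$ for each $i\ge1$, and one from $r_0$ to $s_0$;
- one A link from $s_i$ to $s_{i+1}$ and three B links from $s_i$ to $s_{i-1}$, for each $|i|<n$.

There are $3(m+l)+8(2n-1)$ nodes. The union graph is strongly connected, $d_{\rm f}=2$ and $d_{\rm j}=4$. We identify $r_i$ with state $i$ of the ring chain, and put
$$\rho(\theta)=\frac{e^\theta+1}{3},\qquad b_\theta=\frac{\rho(\theta)^n}{1+\rho(\theta)^n}.$$

**Proposition 7.** *Fix $m,l,n$ and $\theta,t>0$, and put $k=\lfloor t(e^\theta-1)^2\alpha^{-3}\rfloor$. As $\alpha\downarrow0$:*

1. *in each row of $H(\theta)^k$, the mass outside the ring hubs tends to zero;*
2. *the submatrix of $H(\theta)^k$ on the ring hubs tends to $e^{tQ_{b_\theta}}$;*
3. *the invariant probability vector of $H(\theta)$ tends to that of $Q_{b_\theta}$, extended by zeros.*

*Proof.* Regard $H(\theta)$ as a transition matrix. In one step, the walk first follows each available jump arrow with probability $\alpha$. It then follows flow arrows at unit rate for time $\theta$. No flow arrow leaves a hub. Visits to links have durations with geometric tails, uniformly in $\alpha$.

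Suppose that the walk has just jumped to an auxiliary node with one outgoing jump arrow and $d$ outgoing flow arrows. It leaves that node by the jump arrow with probability
$$\sum_{j\ge1}e^{-jd\theta}(1-\alpha)^{j-1}\alpha=\frac{\alpha}{e^{d\theta}-1+\alpha}=:\omega_d.$$
Links A, B and S are thus crossed with probabilities $\omega_1$, $\omega_2$ and $\omega_1^2$, respectively. A failed attempt ends at the hub where it began.

The successive distinct selector hubs form a nearest-neighbor walk with forward-to-backward odds $\omega_1/(3\omega_2)\to\rho(\theta)$. By the gambler's ruin formula, the walk from $s_0$ exits at $s_n$ with probability tending to $b_\theta$. From any selector node, the exit takes $O(\alpha^{-2})$ steps in expectation.

At a ring hub, the number of attempts needed to cross the outgoing link is geometric with parameter $\omega_1^2$. Including the wait at the hub, each attempt has mean duration $\alpha^{-1}+O(1)$ and second moment $O(\alpha^{-2})$. By the law of large numbers, the crossing time multiplied by $\alpha^3/(e^\theta-1)^2$ converges in law to a unit exponential.

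On this time scale the selector passages have vanishing duration. By the strong Markov property, the successive ring hubs and their holding times converge jointly to those of the chain generated by $Q_{b_\theta}$. The limiting transition times have no atom at $t$, so the probability of being in the selector at step $k$ tends to zero. The probability of being inside an S link at that step also tends to zero, since entry has probability at most $\alpha$ per step and visits have geometric tails. A walk started elsewhere reaches a ring hub in negligible rescaled time. This proves the first two statements.

Every limit point of the invariant vectors is therefore supported on the ring hubs and invariant under $e^{tQ_{b_\theta}}$. Irreducibility gives the third statement. $\square$

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$, $0<\delta\le1$ and $\tau=\log2$. For each statement below, there are unweighted digraphs on at most $N$ nodes, with strongly connected union, $d_{\rm f}=2$ and $d_{\rm j}=4$, and an initial state with $\|x_0\|\le1$, for which the statement holds for all sufficiently small $\alpha>0$.*

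**(i)** *Two admissible periodic schedules give consensus values differing by at least $c\min\{1,N\delta\}$.*

**(ii)** *Two admissible schedules give consensus values differing by at least $c\min\{1,N^{3/2}\delta\}$. One has constant dwell time $\tau$. The other has finitely many dwell times $(1+\delta)\tau$ and all others equal to $\tau$.*

*Proof.* Assumption 1 holds for $\alpha\le1/8$. Take $n=\lfloor N/32\rfloor$ and $\theta=(1+\delta)\tau$. Then $b_\tau=1/2$ and $\log\rho(\theta)\ge\delta/3$. Hence
$$\beta:=b_\theta-\tfrac12=\tfrac12\tanh\big(\tfrac n2\log\rho(\theta)\big)\ge c\min\{1,N\delta\}.$$

For (i), use $\mathcal N(1,1,n)$ and let $x_0$ be the indicator of $r_1$. The invariant mass of state $1$ under $Q_b$ is $b/(1+b)$. By Proposition 7, the difference of the consensus values for periods $\theta$ and $\tau$ tends to
$$\frac{\beta}{\frac32(\frac32+\beta)}\ge\frac\beta3.$$

For (ii), use $\mathcal N(m,l,n)$ with $m=\lfloor N/12\rfloor$ and $l=\lfloor\sqrt m\rfloor$. It has at most $N$ nodes. Proposition 6 provides durations $\sigma_j>0$ and dwell times $\theta_j\in\{\tau,\theta\}$ such that
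$$p=\bar p\,e^{\sigma_1Q_{b_{\theta_1}}}\cdots e^{\sigma_JQ_{b_{\theta_J}}}$$
satisfies
$$\|p-\bar p\|_1\ge c\min\{1,\beta l\}\ge c\min\{1,N^{3/2}\delta\}.$$
Let $x_0$ be the sign of $p-\bar p$ on the ring hubs and zero elsewhere. Put $k_j=\lfloor\sigma_j(e^{\theta_j}-1)^2\alpha^{-3}\rfloor$.

Use $k_J$ dwell times $\theta_J$, then $k_{J-1}$ dwell times $\theta_{J-1}$, and so on down to $\theta_1$. Afterwards use only $\tau$. If $v$ is the invariant probability vector of $H(\tau)$, the resulting consensus value is
$$vH(\theta_1)^{k_1}\cdots H(\theta_J)^{k_J}x_0.$$
By Proposition 7, it tends to $px_0$ as $\alpha\downarrow0$. The constant schedule gives $vx_0\to\bar px_0$. The difference tends to $\|p-\bar p\|_1$. $\square$

Theorems 1–3 together solve the problem of Section 4.

**Corollary 3.** *For $N\ge N_0$ and $0<\delta\le1$,*
$$c\min\{1,N\delta\}\le\mathcal S_{\rm per}(N,\delta)\le C\min\{1,N\delta\},$$
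$$c\min\{1,N^{3/2}\delta\}\le\mathcal S_{\rm ap}(N,\delta)\le C\min\{1,N^{3/2}\delta\}.$$

**Remark 2.** The gain threshold in Theorem 3 may depend on $N$ and $\delta$. Sufficiently small gains also satisfy the spectral tuning conditions of Cristofaro and Mattioni. If weights are allowed, rescaling the two Laplacians gives the same lower bounds for any prescribed $\tau$ and $\alpha$.

## 6. Examples

**Example 1.** Take two agents, with the flow arrow $1\to2$, the jump arrow $2\to1$ and $\alpha\le1/2$. Then
$$H(\theta)=\begin{pmatrix}e^{-\theta}&1-e^{-\theta}\\\alpha e^{-\theta}&1-\alpha e^{-\theta}\end{pmatrix}.$$
For $x_0=(1,0)^\top$ and period $\theta$, the consensus value is
$$x^{ss}=\frac{\alpha}{e^\theta-1+\alpha}.$$
The Laplacian $L_{\rm f}+\alpha L_{\rm j}$ predicts $\alpha/(1+\alpha)$, which is correct only for $\theta=\log2$.

**Example 2.** Take the network, initial state and gain of Theorem 3(ii) with $\delta=N^{-3/2}$. By Theorem 1, all periodic schedules in the window give consensus values within $CN^{-1/2}$ of one another. An aperiodic schedule in the same window moves the consensus by an absolute constant. Testing every constant dwell time thus underestimates the spread by a factor of order at least $\sqrt N$.

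## 7. Conclusions

Under Assumption 1, the worst-case sensitivity of hybrid consensus to the dwell times has order $N$ for periodic jumps and $N^{3/2}$ for aperiodic ones. Over this class, the consensus becomes uniformly independent of the schedule as $N\to\infty$ exactly when $\delta=o(N^{-3/2})$. The absolute constants have not been optimized. We have not determined the sharp dependence on $\tau d_{\rm f}$ when this product is large, nor the sharp order for unweighted digraphs with a gain bounded away from zero.

## References

Aldous, D., Shepp, L., 1987. The least variable phase type distribution is Erlang. Stochastic Models 3, 467–473.

Avena, L., Gaudillière, A., 2018. Two applications of random spanning forests. Journal of Theoretical Probability 31, 1975–2004.

Barkai, G., Morărescu, I.-C., 2026. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913.

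Cristofaro, A., Mattioni, M., 2021. Hybrid consensus for multi-agent systems with time-driven jumps. arXiv:2110.14277.

Goebel, R., Sanfelice, R.G., Teel, A.R., 2012. Hybrid Dynamical Systems: Modeling, Stability, and Robustness. Princeton University Press.

Jadbabaie, A., Lin, J., Morse, A.S., 2003. Coordination of groups of mobile autonomous agents using nearest neighbor rules. IEEE Transactions on Automatic Control 48, 988–1001.

Mitrophanov, A.Yu., 2005. Sensitivity and convergence of uniformly ergodic Markov chains. Journal of Applied Probability 42, 1003–1014.

O'Cinneide, C.A., 1993. Entrywise perturbation theory and error analysis for Markov chains. Numerische Mathematik 65, 109–120.

Owen, J.A., Horowitz, J.M., 2023. Size limits the sensitivity of kinetic schemes. Nature Communications 14, 1280. arXiv:2112.07777.

Sonin, I.M., 2008. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections 4, 1–15.

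Thiede, E., Van Koten, B., Weare, J., 2015. Sharp entrywise perturbation bounds for Markov chains. SIAM Journal on Matrix Analysis and Applications 36, 917–941.

Thomée, V., 1965. Stability of difference schemes in the maximum-norm. Journal of Differential Equations 1, 273–292.

Zheng, Y., Ma, J., Wang, L., 2018. Consensus of hybrid multi-agent systems. IEEE Transactions on Neural Networks and Learning Systems 29, 1359–1365.
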